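# The Order of Statistics Needed for Sparse Component Analysis of Underdetermined Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which moments of $\mathbf x=\mathbf A\mathbf s$ determine the matrix $\mathbf A\in\mathbb R^{m\times n}$, $m<n$, when the sources are known only to be $k$-sparse. We assume that any $m$ columns of $\mathbf A$ are independent and that each of the $D=\binom nk$ supports occurs, with amplitudes having a density. For $k=m-1\ge2$, the least order that suffices for all such sources is exactly $2D$. The least order that suffices for almost all values of the moments is exactly $D+r$, where $r$ is the least nonnegative integer with $\binom{r+m}{m}>n(m-1)$. For every $k<m$, almost every $\mathbf A$ and all such sources, the order needed lies between $Q/6$ and $2kmQ$, where $Q=D^{1/(m-k)}$. For $k=m-1\ge2$, we also obtain the exact worst-case exponent of the number of samples needed to distinguish two mixing matrices in strong Gaussian noise.**

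***Index Terms*—Blind source separation (BSS), higher order statistics, sparse component analysis (SCA), subspace arrangements.**

## I. Introduction

An unknown matrix can be recovered from the mixture

$$\mathbf x=\mathbf A\mathbf s,\qquad \mathbf A\in\mathbb R^{m\times n},\quad m<n \tag{1}$$

only if something is known about the random vector $\mathbf s$. Two assumptions are common: 1) its entries are independent, as in independent component analysis (ICA); 2) at most $k$ of them are nonzero at a time, as in SCA. Georgiev, Theis, and Cichocki [11] developed the second approach up to $k=m-1$. The data then lie on $D=\binom n{m-1}$ hyperplanes, which they find by clustering individual samples. Later uniqueness results for finite data include [10] and [6], the latter correcting a sampling condition of [11].

ICA is usually carried out with moments or cumulants of low order. These have an advantage over clustering, since Gaussian noise of known variance can be averaged out of them. This suggests a question: *statistics of which order are needed when sparseness replaces independence?*

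Low orders suffice under additional assumptions on the source moments [1], [3], [14]. Without such assumptions, the closest result is generalized principal component analysis (GPCA) [17]. It describes $D$ subspaces by polynomials of degree $D$, which are computed from moments of order $2D$. For mixtures of $D$ unrelated linear regressions, an order proportional to $D$ can be necessary [4]. In SCA, however, the subspaces depend on only $n(m-1)$ parameters, so one could hope for a much lower order. To our knowledge, this has not been examined.

We show that for $k=m-1\ge2$ there is no saving at all in the worst case (Theorem 1), and we find the exact saving for almost all moments (Theorem 2). For the three sensors and seven sources used in [11], the two orders are 42 and 24. Theorem 3 gives the consequence for noisy data.

For sparser sources, the saving over GPCA can be large. For almost every $\mathbf A$, the order needed is $D^{1/(m-k)}$ up to a factor $O(km)$ (Theorem 4). The lower bound requires showing that no polynomial of low degree vanishes on all the subspaces. Results for subspaces in general position [7], [12] do not cover this, because our subspaces share columns. We prove it by passing to a finite field.

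## II. Blind Source Separation From Moments

Let $1\le k<m<n$ and $D=\binom nk$. The letters $J,K$ denote $k$-element subsets of $\{1,\dots,n\}$. We use a stochastic form of the conditions in [11]:

A1) any $m$ columns of $\mathbf A$ are linearly independent;

A2) $\mathbf s$ has finite moments of all orders and, almost surely, at most $k$ nonzero entries;

A3) each $J$ is the support of $\mathbf s$ with positive probability, and on this event the nonzero entries have a joint density.

We call $\mathbf s$ *regular* if it satisfies A2) and A3). Two matrices are *equivalent* if they differ by a permutation and nonzero scaling of the columns.

Let $P_d$ be the space of polynomials of degree at most $d$ on $\mathbb R^m$. The moments up to order $d$ form the functional $L(f)=E f(\mathbf A\mathbf s)$ on $P_d$. We say that $L$ *identifies* $\mathbf A$ if every $\mathbf B\in\mathbb R^{m\times n}$ that produces $L$ from sources satisfying A2) is equivalent to $\mathbf A$. We say that $\mathbf B$ *fits* $L$ if it satisfies A1) and produces $L$ from regular sources. Thus our positive results exclude all sparse alternatives, while our negative results construct alternatives satisfying all three conditions.

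Let $H_J$ be the span of the columns $\mathbf a_j$, $j\in J$. Let $I_d(\mathbf A)$ consist of the polynomials in $P_d$ that vanish on every $H_J$, and put

$$\Lambda_d(\mathbf A)=\{L\in P_d^*: L(1)=1,\ L=0\text{ on }I_d(\mathbf A)\}.$$

The functionals fitted by $\mathbf A$ form a convex subset $M_d(\mathbf A)$ of this affine space.

For regular $\mathbf s$, the equality $Ef(\mathbf A\mathbf s)^2=0$ forces $f$ to vanish on every $H_J$. Hence, if $\mathbf s'$ satisfies A2) and $\mathbf B\mathbf s'$ has the same moments as $\mathbf A\mathbf s$ up to order $2t$, then

$$I_t(\mathbf B)\subset I_t(\mathbf A). \tag{2}$$

### A. Auxiliary Results

*Lemma 1: (The Subspaces Determine the Columns):* Suppose that any $k+1$ of the vectors $\mathbf a_1,\dots,\mathbf a_n$ are independent, where $n>k\ge1$.

i) A nonzero vector lies in at most $\binom{n-1}{k-1}$ of the $H_J$, with equality exactly for multiples of the $\mathbf a_j$.

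ii) If $\mathbf B$ has $n$ columns and every $H_J$ is spanned by $k$ of them, then $\mathbf B$ is equivalent to $\mathbf A$.

*Proof:* A nonzero multiple of $\mathbf a_j$ lies in $H_J$ exactly when $j\in J$. Let $\mathbf v$ be any other nonzero vector. If $k=1$, it lies in no $H_J$. If $k>1$, induction in the quotient by $\mathbf a_j$ shows that $\mathbf v\in H_J$ for at most $\binom{n-2}{k-2}$ sets $J\ni j$. Summing over $j$ bounds the total by

$$\frac nk\binom{n-2}{k-2}<\binom{n-1}{k-1}.$$

In ii), there are at least $kD=n\binom{n-1}{k-1}$ incidences between nonzero columns of $\mathbf B$ and the $H_J$. By i), every column of $\mathbf B$ is a nonzero multiple of some $\mathbf a_j$. Every $j$ occurs, since the subspaces containing $\mathbf a_j$ must be spanned. ■

*Lemma 2: (Reweighting the Sources):* Let $\mathbf A$ satisfy A1) and produce $L_0\in M_d(\mathbf A)$ from regular sources $\mathbf s$. If $(\mathbf B,L)$ is sufficiently close to $(\mathbf A,L_0)$, $\dim I_d(\mathbf B)=\dim I_d(\mathbf A)$, and $L\in\Lambda_d(\mathbf B)$, then $\mathbf B$ fits $L$. The new source law can be taken to have the same support as the old one. In particular, $M_d(\mathbf A)$ is open in $\Lambda_d(\mathbf A)$.

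*Proof:* Write $P_d=V\oplus I_d(\mathbf A)$. Let $\chi$ be the indicator of $\|\mathbf s\|\le R$, where $R$ is so large that every support $J$ has positive probability within this event. The form

$$G_{\mathbf B}(f,h)=E[\chi\, f(\mathbf B\mathbf s)h(\mathbf B\mathbf s)]$$

is positive definite on $V$ for $\mathbf B=\mathbf A$, and hence for nearby $\mathbf B$. Therefore $V\cap I_d(\mathbf B)=0$, and $P_d=V\oplus I_d(\mathbf B)$. Define $h\in V$ by

$$G_{\mathbf B}(f,h)=L(f)-Ef(\mathbf B\mathbf s),\qquad f\in V.$$

As $(\mathbf B,L)\to(\mathbf A,L_0)$, we have $h\to0$. So the weight $\omega=1+\chi h(\mathbf B\mathbf s)$ eventually lies in $[1/2,3/2]$. The identity $E[\omega f(\mathbf B\mathbf s)]=L(f)$ holds on $V$ and on $I_d(\mathbf B)$, hence on $P_d$. Taking $f=1$ gives $E\omega=1$. Multiplying the law of $\mathbf s$ by $\omega$ gives the required regular law, and A1) holds for all $\mathbf B$ near $\mathbf A$. ■

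### B. Matrix Identification

For the rest of Section II, let $k=m-1\ge2$, and let $\mathbf A$ be any matrix satisfying A1). With $\mathbf A_J$ the submatrix of columns in $J$, put

$$\ell_J(\mathbf x)=\det[\mathbf A_J,\mathbf x],\qquad p_{\mathbf A}=\prod_J\ell_J.$$

The $D$ hyperplanes $H_J=\ker\ell_J$ are distinct. Consequently

$$I_d(\mathbf A)=p_{\mathbf A}P_{d-D}, \tag{3}$$

which is zero for $d<D$. We write $H'_K$ and $\ell'_K$ for the corresponding objects of a second matrix $\mathbf B$.

Call $\mathbf B$ *transversal* to $\mathbf A$ if it satisfies A1) and any two forms of either matrix, together with any one form of the other, are linearly independent. Transversal matrices share no hyperplane, so they are inequivalent. Transversality is a Zariski open condition. Since $m\ge3$, each of its finitely many requirements holds for $\mathbf B=\mathbf G\mathbf A$ with generic invertible $\mathbf G$. Thus almost every $\mathbf B$ is transversal to $\mathbf A$.

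*1) General Case—All Regular Sources:*

*Theorem 1: (Exact Order in the Worst Case):*

i) For all regular sources, the moments up to order $2D$ identify $\mathbf A$.

ii) For all regular sources, every $\mathbf B$ sufficiently close to $\mathbf A$ fits the moments up to order $D-1$.

iii) For every $\mathbf B$ transversal to $\mathbf A$, there are regular zero-mean sources $\mathbf s,\mathbf s'$ such that $\mathbf A\mathbf s$ and $\mathbf B\mathbf s'$ lie in the unit ball and have the same moments up to order $2D-1$.

*Proof:* Part i) is the argument behind GPCA. Let $\mathbf B$ produce the same moments, and suppose that some $H_J$ is not spanned by $k$ of its columns. For each $K$, choose a linear form that vanishes on $H'_K$ but not on $H_J$. The product of these forms lies in $I_D(\mathbf B)$ but not in $I_D(\mathbf A)$, contradicting (2). Now apply Lemma 1.

Part ii) follows from (3) and Lemma 2.

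For iii), let $C_{\mathbf A}\subset M_{2D-1}(\mathbf A)$ be the set of functionals obtained from regular sources with $\|\mathbf A\mathbf s\|\le1$. Define $C_{\mathbf B}$ likewise. These sets are nonempty and convex, and by Lemma 2 they are relatively open.

Suppose that they are disjoint. Nonempty convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both of them [15, Theorem 11.3]. Absorbing a constant, we obtain $f\in P_{2D-1}$ with

$$L(f)\ge0\ \text{ on }C_{\mathbf A},\qquad L(f)\le0\ \text{ on }C_{\mathbf B},$$

and with $L(f)\ne0$ for some $L$ in their union. Regular laws approximate point masses. So, inside the unit ball, $f\ge0$ on every $H_J$ and $f\le0$ on every $H'_K$.

Fix $J$ and restrict all polynomials to $H_J$. The two inequalities show that $f$ vanishes on $H_J\cap H'_K$, so $f=\ell'_K g$ for a polynomial $g$. Inside the ball, $g\ge0$ where $\ell'_K>0$ and $g\le0$ where $\ell'_K<0$. Hence $g$ also vanishes on $H_J\cap H'_K$, and $(\ell'_K)^2$ divides $f$ on $H_J$.

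By transversality, the $D$ restricted forms $\ell'_K$ are pairwise nonproportional. Since $\deg f<2D$, it follows that $f=0$ on $H_J$. The same argument applies to every $H'_K$. Then $L(f)=0$ on both sets, a contradiction.

A common point of $C_{\mathbf A}$ and $C_{\mathbf B}$ gives the required sources. Multiplying each source vector by an independent random sign makes the means zero and preserves the equality of moments. ■

Part i) and Lemma 1 justify the following procedure for exact moments. Its first two steps amount to GPCA.

*Algorithm for Identification From Moments:*

1) Form the matrix with entries $E[f(\mathbf x)g(\mathbf x)]$, where $f,g$ run over the monomials of degree $D$. Its kernel is spanned by the coefficient vector of $p_{\mathbf A}$.

2) Factor $p_{\mathbf A}$ to obtain the hyperplanes.

3) Output a nonzero vector on each line that lies in $\binom{n-1}{m-2}$ of them.

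*2) Generic Case—Almost All Moments:*

Below, "almost every" refers to Lebesgue measure on $\Lambda_d(\mathbf A)$, in which $M_d(\mathbf A)$ is nonempty and open. Put

$$\rho=n(m-1),\qquad \nu_r=\dim P_r=\binom{r+m}{m},$$

with $\nu_r=0$ for $r<0$.

*Theorem 2: (Exact Order for Almost All Moments):* Let $d=D+r$ with $r\ge0$. Almost every $L\in M_d(\mathbf A)$ identifies $\mathbf A$ if and only if $\nu_r>\rho$. If $\nu_r<\rho$, almost every $L\in M_d(\mathbf A)$ is fitted by a $(\rho-\nu_r)$-dimensional family of pairwise inequivalent matrices.

*Proof:* Since $n>m\ge3$, we have $D>n$ and

$$\nu_{n-2}=\sum_i\binom{n-2}{i}\binom mi\ge1+(n-2)m+m>\rho. \tag{4}$$

*Sufficiency.* It is enough to take the least $r$ with $\nu_r>\rho$, because restriction from a higher order onto $\Lambda_d(\mathbf A)$ is a surjective affine map. By (4), $r\le n-2$.

Suppose that $L$ does not identify $\mathbf A$. Then $L$ annihilates $I_d(\mathbf B)$ for some inequivalent $\mathbf B$, whose columns we may take to have norm zero or one. Let $\delta$ be the number of $H_J$ that are not spanned by $k$ columns of $\mathbf B$. By Lemma 1, $\delta\ge1$.

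Enclose each $H'_K$ in a hyperplane different from these $\delta$ hyperplanes, and let $p\in I_D(\mathbf B)$ be the product of the resulting $D$ forms. Then $p$ is the product of the other $D-\delta$ forms $\ell_J$ and $\delta$ further linear forms. Moreover,

$$L(pg)=0\quad\text{for all }g\in P_r. \tag{5}$$

A product $pg$ belongs to $I_d(\mathbf A)$ exactly when $g$ is divisible by the $\delta$ missing forms. All these products vanish at the origin, so (5) is independent of the normalization $L(1)=1$. Thus (5) has codimension $\nu_r-\nu_{r-\delta}$ in $\Lambda_d(\mathbf A)$. There are two cases.

If $\delta>r$, this codimension is $\nu_r$, while $\mathbf B$ ranges over a set of dimension at most $\rho<\nu_r$.

If $1\le\delta\le r$, then $p$, up to scaling, ranges over a set of dimension at most $\delta(m-1)$. The differences $\nu_j-\nu_{j-1}$ increase for $0\le j\le r$, so

$$\nu_r-\nu_{r-\delta}\ge\frac{\delta\nu_r}{r+1}>\delta(m-1).$$

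The pairs $(\mathbf B,L)$ in the first case, and the pairs $(p,L)$ in the second, therefore lie in semialgebraic sets of dimension less than $\dim\Lambda_d(\mathbf A)$. Their projections to $\Lambda_d(\mathbf A)$ have measure zero.

*Necessity.* Let $\nu_r\le\rho$, so that $r\le n-3$ by (4). Let $\mathbf B$ be either $\mathbf A$ or a matrix transversal to $\mathbf A$. The matrices $\mathbf Z$ with columns $\mathbf z_j\perp\mathbf b_j$ form a space $T$ of dimension $\rho$. A dot denotes the derivative at $\mathbf B$ in the direction $\mathbf Z$. We claim that

$$\dot p_{\mathbf B}\,g\notin I_d(\mathbf A)+I_d(\mathbf B)\quad\text{for }0\ne\mathbf Z\in T,\ \ 0\ne g\in P_r. \tag{6}$$

Otherwise, (3) gives a polynomial $h$ such that, on each $H'_K$,

$$\dot\ell'_K\,g\prod_{K'\ne K}\ell'_{K'}=p_{\mathbf A}h.$$

If $\mathbf B=\mathbf A$, the right side is zero. If $\mathbf B$ is transversal, the restriction of $p_{\mathbf A}$ has degree $D$ and is coprime to the product over $K'$. It must then divide $\dot\ell'_Kg$, whose degree is at most $r+1<D$. In both cases, $\dot\ell'_Kg=0$ on $H'_K$.

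Choose $j$ with $\mathbf z_j\ne0$. For $K\ni j$, differentiating $\ell'_K(\mathbf b_j)=0$ gives $\dot\ell'_K(\mathbf b_j)=-\ell'_K(\mathbf z_j)$. By Lemma 1 in the quotient by $\mathbf b_j$, this is nonzero for at least

$$\binom{n-1}{k-1}-\binom{n-2}{k-2}=\binom{n-2}{m-2}\ge n-2>r$$

sets $K$. So $g$ vanishes on more than $r$ hyperplanes and must be zero. This proves (6).

For $L$ in the annihilator of $I_d(\mathbf A)+I_d(\mathbf B)$, consider the bilinear form

$$\beta_L(\mathbf Z,g)=L(\dot p_{\mathbf B}\,g)\quad\text{on }T\times P_r.$$

Choose $L$ for which its rank is largest. If this rank is less than $\nu_r$, there are nonzero $\mathbf Z$ and $g$ in the left and right kernels. By (6), some $L'$ in the annihilator has $\beta_{L'}(\mathbf Z,g)\ne0$. Bordering a maximal nonsingular minor with $\mathbf Z$ and $g$ shows that $\beta_{L+\tau L'}$ has larger rank for small $\tau\ne0$, a contradiction.

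The largest rank is therefore $\nu_r$. Adding a multiple of evaluation at the origin does not change $\beta_L$, so we can also arrange $L(1)=1$. Hence $\beta_L$ has rank $\nu_r$ for almost every $L\in\Lambda_d(\mathbf A)\cap\Lambda_d(\mathbf B)$.

The form $\beta_L$ is the derivative at $\mathbf Z=0$ of the system of $\nu_r$ equations

$$L(p_{\mathbf B+\mathbf Z}\,g)=0,\qquad g\in P_r. \tag{7}$$

For small $\mathbf Z$ and $L(1)=1$, this system says that $L\in\Lambda_d(\mathbf B+\mathbf Z)$.

First take $\mathbf B$ transversal. Since $d<2D$, Theorem 1 and Lemma 2 show that $M_d(\mathbf A)\cap M_d(\mathbf B)$ is nonempty and open in $\Lambda_d(\mathbf A)\cap\Lambda_d(\mathbf B)$. Choose $L_0$ in it with $\beta_{L_0}$ of rank $\nu_r$. By the implicit function theorem, (7) has a small solution $\mathbf Z$ for every $L\in M_d(\mathbf A)$ near $L_0$. The matrix $\mathbf B+\mathbf Z$ is still transversal to $\mathbf A$, and it fits $L$ by Lemma 2. So identification fails on a nonempty open set.

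Finally, take $\mathbf B=\mathbf A$ and $\nu_r<\rho$. For almost every $L\in M_d(\mathbf A)$, the small solutions of (7) form a manifold of dimension $\rho-\nu_r$. The matrices $\mathbf A+\mathbf Z$ fit $L$ by Lemma 2. They are pairwise inequivalent because $\mathbf Z$ is small and $\mathbf z_j\perp\mathbf a_j$. ■

### C. Identification in Gaussian Noise

Suppose that we observe $N$ independent copies of $\mathbf y=\mathbf x+\sigma\mathbf w$, where $\sigma$ is known and $\mathbf w$ is standard Gaussian and independent of $\mathbf x$. A test *distinguishes* two models if both of its error probabilities are at most $1/4$. The passage from moments to sample size is standard (see, e.g., [2]); Theorem 1 supplies the exponent.

*Theorem 3: (Sample Size):* Distinguishing the two models in Theorem 1 iii) requires

$$N\ge\tfrac18\,(2D)!\,\sigma^{4D}e^{-3/(2\sigma^2)}. \tag{8}$$

In particular, $N\ge5^D/8$ whenever $\sigma\ge2/\sqrt D$. Conversely, any two fixed models satisfying A1)–A3), with inequivalent matrices, can be distinguished from $O(\sigma^{4D})$ samples as $\sigma\to\infty$.

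*Proof:* Let $\varphi$ be the noise density, $\psi,\psi'$ the two densities of $\mathbf y$, and $\eta$ the difference of the two laws of $\mathbf x$. Since $E\mathbf x=0$ and $\|\mathbf x\|\le1$, Jensen's inequality gives $\psi'\ge e^{-1/(2\sigma^2)}\varphi$. Also,

$$\int\frac{(\psi-\psi')^2}{\varphi}=\iint e^{\langle\mathbf u,\mathbf v\rangle/\sigma^2}d\eta(\mathbf u)\,d\eta(\mathbf v)\le4\sum_{j\ge2D}\frac{\sigma^{-2j}}{j!}\le\frac{4\sigma^{-4D}e^{1/\sigma^2}}{(2D)!},$$

because the terms of order $j<2D$ in the exponential series integrate to zero. Thus the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $\kappa=4\sigma^{-4D}e^{3/(2\sigma^2)}/(2D)!$.

A successful test requires total variation distance at least $1/2$. Pinsker's inequality then gives $N\kappa\ge1/2$, which is (8). The right side of (8) increases with $\sigma$. At $\sigma^2=4/D$, the bound $(2D)!\ge(2D/e)^{2D}$ makes it at least $(64e^{-19/8})^D/8>5^D/8$.

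For the converse, Theorem 1 i) gives a monomial $\mathbf x^\gamma$ of degree at most $2D$ whose means in the two models differ. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, $\prod_i\sigma^{\gamma_i}\mathrm{He}_{\gamma_i}(y_i/\sigma)$ is an unbiased estimate of this mean. Its variance is $O(\sigma^{4D})$, and Chebyshev's inequality completes the proof. ■

## III. SCA With Sparser Sources

We return to arbitrary $1\le k<m<n$ and put

$$Q=\binom nk^{1/(m-k)}.$$

*Theorem 4: (Order at Every Level of Sparseness):* For almost every $\mathbf A\in\mathbb R^{m\times n}$, the following statements hold for all regular sources.

i) If $d\le Q/6$, every $\mathbf B$ sufficiently close to $\mathbf A$ fits the moments up to order $d$.

ii) The moments up to order $\lfloor2kmQ\rfloor$ identify $\mathbf A$.

The proof of i) combines the usual second moment argument for covering codes [5] with the polynomial method over finite fields, as used in [8].

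*Proof:* The space $I_d(\mathbf A)$ is the kernel of the map

$$R_{\mathbf A}:f\longmapsto\big(f(\mathbf A_J\mathbf u)\big)_J, \tag{9}$$

whose values are tuples of polynomials in $\mathbf u=(u_1,\dots,u_k)$. In monomial bases, the entries of $R_{\mathbf A}$ are polynomials in $\mathbf A$ with integer coefficients.

i) It suffices to show that $R_{\mathbf A}$ is injective for almost every $\mathbf A$. Then $I_d(\mathbf B)=0$ for all nearby $\mathbf B$, and Lemma 2 applies. In turn, it suffices to find one matrix, *over any field*, for which (9) is injective. Some maximal minor is then a nonzero integer polynomial, and so it is nonzero at almost every real matrix.

If $d\le k$, take a matrix containing the standard basis. Each monomial of degree at most $d$ involves at most $k$ variables, so it survives restriction to some coordinate subspace $H_J$. This gives injectivity.

Now let $k<d\le Q/6$. By Bertrand's postulate, there is a prime $q$ with $Q/2<q\le Q$. In particular, $q>3d>3k$. Choose $\mathbf A$ uniformly at random over $\mathbb F_q$, and fix a nonzero $\mathbf x\in\mathbb F_q^m$. Let $Y$ count the solutions of $\mathbf A\mathbf s=\mathbf x$ with exactly $k$ nonzero entries. Then

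$$\mu=EY=D(q-1)^kq^{-m}=(Q/q)^{m-k}(1-1/q)^k>\tfrac23.$$

The events $\mathbf A\mathbf s=\mathbf x$ and $\mathbf A\mathbf s'=\mathbf x$ are independent if $\mathbf s,\mathbf s'$ are linearly independent. They are disjoint if $\mathbf s,\mathbf s'$ are distinct and proportional. Hence $EY^2\le\mu+\mu^2$, and

$$\Pr(Y>0)\ge\frac{\mu}{1+\mu}>\frac25.$$

Averaging over $\mathbf x$, we find a matrix whose subspaces $H_J$ cover more than $2/5$ of $\mathbb F_q^m$. By the Schwartz–Zippel lemma [16], a nonzero polynomial of degree at most $d$ vanishes on at most a fraction $d/q<1/3$ of this space. So (9) is injective for this matrix.

ii) Put $c=\lfloor(m-1)(Q-1)\rfloor+1$ and $t=kc+1$. Then $c\le(m-1)Q$, so $t\le kmQ$. Moreover,

$$\binom{c+m-1}{m-1}\Big/\binom{c+k-1}{k-1}=\prod_{i=k}^{m-1}\Big(1+\frac ci\Big)>Q^{m-k}=D.$$

By counting coefficients, any collection of at most $D$ subspaces of dimension at most $k$ lies in the zero set of a nonzero form of degree $c$.

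Fix $j$ and all columns except $\mathbf a_j$. Choose such a form $F_j$ vanishing on every $H_J$ with $j\notin J$. For almost every $\mathbf a_j$, we have $F_j(\mathbf a_j)\ne0$. The existence of a form with these two properties is a semialgebraic condition on $\mathbf A$. By Fubini's theorem, almost every $\mathbf A$ admits such forms $F_1,\dots,F_n$. The product

$$f_J=\prod_{j\in J}F_j$$

has degree $t-1$. It is not identically zero on $H_J$, and it vanishes on every other $H_{J'}$.

By (9), almost every $\mathbf A$ also minimizes $\dim I_t(\mathbf A)$ among all real $m\times n$ matrices. Fix $\mathbf A$ satisfying A1) and both of these generic conditions. If $\mathbf B$ produces the same moments up to order $2t$, then (2) and minimality give

$$I_t(\mathbf B)=I_t(\mathbf A). \tag{10}$$

Let $H'_K$ be the span of the columns of $\mathbf B$ in $K$, and let $\mathcal K_J$ be the set of $K$ for which $f_J$ is not identically zero on $H'_K$. By (10), $\mathcal K_J$ is nonempty.

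If a linear form $\ell$ vanishes on $H_J$, then $\ell f_J\in I_t(\mathbf A)=I_t(\mathbf B)$. So $\ell$ vanishes on $H'_K$ for each $K\in\mathcal K_J$. Thus $H'_K\subset H_J$, and every other $f_{J'}$ vanishes on $H'_K$. The $D$ nonempty sets $\mathcal K_J$ are therefore disjoint. As there are only $D$ indexes $K$, each $\mathcal K_J$ has a single element $K(J)$.

Conversely, if $\ell$ vanishes on $H'_{K(J)}$, then $\ell f_J\in I_t(\mathbf B)=I_t(\mathbf A)$, so $\ell$ vanishes on $H_J$. Hence $H'_{K(J)}=H_J$ for every $J$, and Lemma 1 completes the proof. ■

## IV. Examples

### A. The Case $k=m-1$

The table evaluates Theorems 1 and 2. Its entries hold for every matrix satisfying A1).

| Sensors $m$ | Sources $n$ | Parameters $\rho$ | Order for almost all moments | Order for all regular sources |
|---|---|---|---|---|
| 3 | 7 | 14 | 24 | 42 |
| 4 | 8 | 24 | 59 | 112 |
| 10 | 20 | 180 | 167 963 | 335 920 |

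The first row has the dimensions of the experiment in [11]. For seven *independent* sources, order five generically suffices, because a general ternary quintic is a sum of seven fifth powers in only one way (a theorem of Hilbert; see [9]).

For the last row, Theorem 3 gives two models with mixtures in the unit ball that cannot be distinguished from fewer than $5^{167960}/8$ samples at noise level $\sigma=0.005$.

### B. Sparser Sources

For $m=10$, $n=20$, and $k=5$, we have $Q<7$. So an order below 700 suffices for almost every $\mathbf A$, whereas the GPCA bound is $2D=31\,008$.

For fixed $m$ and $k$ and almost every $\mathbf A$, the order needed is $\Theta(n^{k/(m-k)})$ as $n\to\infty$.

For $n=2m$ and $m/2\le k<m$, we have $2^{m/2}\le D\le4^m$. For almost every $\mathbf A$, the order needed is therefore polynomial in $m$ exactly when $m-k=\Omega(m/\log m)$.

## V. Conclusion

For regular sources with $m-1\ge2$ active components, we determined the exact order of statistics that identifies an underdetermined mixing matrix satisfying A1), both in the worst case and for almost all moments. For general $k$ and almost every matrix, we determined it up to a factor $O(km)$. The exact order for $k<m-1$ is left open.

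The lower bounds rest on the source law being unknown. They do not restrict the clustering of noiseless samples, or methods that assume more about the sources. They show that moment methods of bounded order need such further assumptions as the number of sources grows with $m$ and $k$ fixed.
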